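# The Price of Locality in Heuristic Search for Online POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the AEMS framework for online POMDP planning, each node of the search tree decides from its own subtree where the next expansion below it should go. We determine the worst-case cost of this design. We construct POMDPs with two actions and three observations in which $N$ expansions certify the optimal action, but every deterministic rule of this local form needs $N^{\Omega(\log N)}$ expansions to reach a sufficiently small precision $\epsilon$. This holds even if the rule knows the optimal value function and is designed for the instance. The precision is exponentially small in the horizon for a valid but non-monotone upper bound, and doubly exponentially small for monotone bounds. With four actions, the latter result also holds for the standard Blind and FIB bounds. Conversely, if the branching factor is bounded and backups never loosen the bounds, some local rule with full knowledge of the model needs only $N^{O(\log N)}$ expansions. The lower bound is therefore tight up to the constant in the exponent.

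## 1 Introduction

Online POMDP planners grow a tree of reachable beliefs until the upper and lower bounds at its root are close. Ross, Pineau and Chaib-draa [1] proved that a family of search heuristics, including AEMS1 and AEMS2, reaches any positive precision after finitely many expansions. These heuristics approximate an ideal one, defined from the optimal policy and value function. They are cheap to maintain because each node stores the best fringe node of its own subtree. Earlier heuristics [2, 3] fit the same scheme [4]. The analysis in [1] ends by asking which heuristics should be preferred. One might hope that a good enough heuristic builds a tree comparable in size to the smallest one that suffices.

Later work does not settle this. Buşoniu and Munos [5] obtained convergence rates for a close relative of AEMS2, in terms of a near-optimality exponent. Minimax lower bounds for planning [6] hide information from the planner, whereas here the model is given. Other lower bounds concern particular rules, such as UCT [7] or certain branch-and-cut scores [8]. Closest to our question, Hay et al. [9] gave a one-level selection problem in which the best next computation depends on the value of an outside alternative. In a similar spirit, Russell and Zilberstein [10] showed that a constant-factor slowdown lets a computation serve a deadline that it does not know. Neither result says how such losses accumulate when every node of a tree is ignorant of its context.

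We show that they accumulate to a quasi-polynomial. Call a deterministic rule *local* if its choice at a node depends only on the node's depth and subtree. Suppose that the branching factor is bounded, and that a tree of depth $D$ with fewer than $2^r$ expansions suffices. For a constant $C$ and throughout the range $C\log D\le r\le D/C$, the best local rule for the instance needs

$$(D/r)^{\Theta(r)}$$

expansions in the worst case. The lower bound covers AEMS1, AEMS2 and the ideal heuristic itself. It holds for all $\epsilon$ below a threshold that is exponentially small in $D$, or doubly exponentially small if the offline bounds must be monotone. The upper bound assumes that backups never loosen a bound, and it counts expansions only, not the work of computing the rule. We know of no earlier superpolynomial lower bound for this class of rules.

Two tools come from elsewhere. The lower bound uses Schnitger's depth-robust graphs [11], and the upper bound adapts the tree rank of Ehrenfeucht and Haussler [12].

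## 2 Background: Search Trees and Certificates

We use the notation of [1]. A finite POMDP has actions $A$, observations $\Omega$ and discount $\gamma\in(0,1)$. At belief $b$, action $a$ earns $R(b,a)$ and produces observation $o$ with probability $P(o|b,a)$, leading to belief $\tau(b,a,o)$. The optimal value functions are $V^*$ and $Q^*$. Offline bounds $L$ and $U$ are *valid* if $L\le V^*\le U$. Logarithms are in base 2.

A search tree $T$ starts as a single fringe node $b_0$. Expanding a fringe node adds a child for each action and each observation of positive probability. Equal beliefs are not merged. The *size* of $T$ is its number of expanded nodes, and $T$ has *depth at most $D$* if all of them lie at depths less than $D$.

At a fringe node, $U_T(b)=U(b)$. At an expanded node,

$$U_T(b,a)=R(b,a)+\gamma\sum_{o}P(o|b,a)\,U_T(\tau(b,a,o)),\tag{1}$$

$$U_T(b)=\min\Big\{U(b),\ \max_a U_T(b,a)\Big\}.\tag{2}$$

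The bound $L_T$ is defined in the same way, with an outer maximum against $L(b)$. We call these outer operations *clipping*. They ensure that enlarging a tree never loosens a bound. The backups in [1] omit them. The two conventions agree when $L$ and $U$ are *monotone*, meaning that a one-step backup never loosens them. Our lower bounds hold under either convention.

A tree is an *$\epsilon$-certificate* if $U_T(b_0)-L_T(b_0)\le\epsilon$. A planner may also stop when its tree *certifies an action* $a$, that is, when $L_T(b_0,a)\ge U_T(b_0,a')-\epsilon$ for all $a'\ne a$. Our lower bounds hold for both stopping tests.

## 3 Local Search Rules

A *local rule* is a function $\sigma$ that takes the depth of an expanded node and its current subtree, labelled with beliefs, and returns one of its children. Each search step follows $\sigma$ from the root to a fringe node and expands that node. The function $\sigma$ may depend arbitrarily on the POMDP, the offline bounds, $b_0$ and $\epsilon$.

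To see that AEMS is of this form, put $H_T(b)=U(b)-L(b)$ at the fringe, and elsewhere

$$H_T(b)=\max_{a,o}\ \gamma\,\hat\pi_T(b,a)\,P(o|b,a)\,H_T(\tau(b,a,o)).\tag{3}$$

AEMS follows the maximizing pairs $(a,o)$, and we take ties to be broken in a fixed order. The rule is local whenever the weights $\hat\pi_T(b,\cdot)$ are computed from the subtree of $b$, as they are in every heuristic proposed in [1]. The ideal heuristic uses the optimal policy for $\hat\pi_T$ and $V^*-L$ at the fringe, so it is local too. The heuristics of [2, 3] only change the factors in Equation 3. The completeness theorem of [1] also permits weights that inspect the rest of the tree, and these are outside our scope.

The property that we exploit is that a local rule always develops a given belief, at a given depth, in the same order.

**Lemma 1.** *Fix a local rule. For each belief $b$ and depth $d$ there are trees $T_0(b,d)\subset T_1(b,d)\subset\cdots$ such that a node with belief $b$ and depth $d$ has subtree $T_i(b,d)$ whenever that subtree has received $i$ expansions.*

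*Proof.* The first expansion in the subtree is that of its root. Each later one is found by following $\sigma$ from that root, so it is determined by $d$ and the current subtree. The claim follows by induction on $i$. $\square$

## 4 A Lower Bound for Local Rules

We build beliefs at which the search can pursue a low goal or a high goal. Some ancestors need only the low goal, and others need the high one. Meeting the high goal also meets the low goal, but the direct way to meet the low goal is useless for the high one. By Lemma 1, a local rule must choose one order for all occurrences of the belief. We arrange for both choices to be expensive, and then compound the loss.

### 4.1 Circuits and Their POMDPs

A *circuit* is a finite acyclic network of gates. Each gate has one or two *goals*, and its inputs are goals of earlier gates.

- The *source* has no inputs and one goal.
- A *conjunction* has two inputs, possibly equal, and one goal.
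- A *switch* has a first and a second input, and two goals, $\mathrm{lo}$ and $\mathrm{hi}$.

One conjunction is the *output*, and all other gates feed into it, directly or indirectly. The source has height 2. The height of any other gate is 2 plus the largest height of a gate supplying one of its inputs.

**States.** We associate two POMDPs with a circuit, called I and II. They have the same states.

- Each gate is a state.
- Each input of a gate of height $h$, supplied by a gate of height $h'$, has its own *wire*. This is a chain of states of heights $h-1,\dots,h'+1$, leading to the supplying gate. Its first state is a *test*, and the others are *relays*.
- The source leads to a *toll* state of height 1.
- The *initial* state leads to the output. Its height $h_0$ is one more than that of the output.
- There is an absorbing state $\bot$ with zero reward.

**Values.** Take $U\equiv0$, and let $\lambda=\gamma/\Lambda$, with $\Lambda$ given below. The *progress* at a node whose state has height $h$ is $x=-U_T/\lambda^h$. It is zero at the fringe. We arrange that expanded nodes obey the following table, where $x'$ is the progress at the next state and $p,q$ are the progress values at a gate's first and second tests. Clipping replaces each entry by its positive part.

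| State | POMDP I | POMDP II |
|---|---|---|
| toll | $1$ | $1$ |
| source or relay | $x'$ | $x'$ |
| test of a goal with threshold $t$ | $\min\{1,\,x'-t+1\}$ | $\min\{1,\,x'/t\}$ |
| conjunction | $\min\{p,q\}$ | $\min\{p,q\}$ |
| switch of height $h$ | $p+2q$ | $\rho_h\,p+q$ |
| initial | $\min\{3/4,\,x'\}$ | $\min\{3/4,\,x'\}$ |

Here $\rho_{h_0}=1/4$ and $\rho_{h-1}=\rho_h^2/2$. Source and conjunction goals have *threshold* 1. The thresholds of $(\mathrm{lo},\mathrm{hi})$ are $(1,2)$ in I and $(\rho_h,1)$ in II. We take $\Lambda=3$ in I and $\Lambda=1/\rho_1$ in II.

**Dynamics.** Each entry is a minimum of at most two affine forms $\kappa+\sum_i\mu_ix_i$, with $|\kappa|\le1$, $\mu_i>0$ and $\sum_i\mu_i\le\Lambda$. Assign one action to each form, making the two actions identical if there is only one form. At height $h$, the action earns $-\kappa\lambda^h$, moves to successor $i$ with probability $\mu_i/\Lambda$, and otherwise moves to $\bot$.

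The state $\bot$ emits observation 0, second tests emit 2, and all other states emit 1. The outcomes of each action are thus distinguishable. With $b_0$ concentrated on the initial state, every reachable belief is a point mass. Since $\gamma(\mu_i/\Lambda)\lambda^{h-1}=\mu_i\lambda^h$, Equations 1 and 2 give the table. A state of height $h$ occurs only at depth $h_0-h$.

A goal is *met* at a node of its gate if the progress there reaches its threshold. In particular, no goal is met at a fringe node. An input of a gate is *met* if the tree contains the node at the end of its wire and the input goal is met there.

**Lemma 2.** *The following hold in both POMDPs, for every search tree.*

1. *A conjunction's goal is met if and only if both inputs are met. Otherwise its progress is at most $1/2$.*
2. *At a switch, $\mathrm{lo}$ is met only if some input is met, and $\mathrm{hi}$ is met only if the second input is met.*
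3. *If the first input of a switch is met and its second wire is unexpanded, then $\mathrm{lo}$ is met. If the second input is met and the first wire is unexpanded, then $\mathrm{hi}$ is met.*

*Moreover, $U\equiv0$ is valid, and in II it is monotone.*

*Proof.* In I, all progress values below the initial state are integers. A test therefore has progress 1 if its input is met, and at most 0 otherwise. The three claims follow from the table.

In II, all progress values lie in $[0,2]$. We prove by induction on height that if a goal with threshold $t$ at a gate of height $h$ is unmet, then $x\le2\rho_ht$. This holds at fringe nodes, and at the source, where $x\in\{0,1\}$.

At any other expanded gate, write $\rho=\rho_h$. By induction, a test has progress 1 if its input is met, and at most $2\rho_{h-1}=\rho^2$ otherwise. This gives claim 1 and the inductive step for conjunctions. At a switch, a met first input gives $x\ge\rho$, and a met second input gives $x\ge1$. If neither input is met, then $x\le\rho^3+\rho^2\le2\rho\cdot\rho<\rho$. If the second is unmet, then $x\le\rho+\rho^2\le2\rho<1$. This completes the induction and proves claims 2 and 3.

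Finally, in either POMDP, expand every node down to $\bot$. The unclipped backups then compute $V^*$. By induction every test has progress 1, the output has progress 1, and all progress values are positive. Hence $V^*\le0$ at every state, and by convexity at every belief. In II no reward is positive, so $U\equiv0$ is monotone. $\square$

We attach two numbers to each goal $g$. Its *width* $w(g)$ is 1 for the source, and the sum of the input widths for a conjunction. At a switch, $w(\mathrm{lo})$ is the width of the first input and $w(\mathrm{hi})$ is that of the second. By Lemma 2 and induction, $g$ can be met by expanding only the nodes on $w(g)$ paths from its gate to the toll. One expands both wires at a conjunction, and only the relevant wire at a switch.

For a fixed local rule, $\operatorname{cost}(g)$ is the least $i$ such that $g$ is met in the tree $T_i$ that Lemma 1 assigns to its gate, or $\infty$ if there is none. Each gate occurs at one depth, so this is well defined, and it is at least 1. Whenever $g$ is met at a node during the search, that node's subtree has size at least $\operatorname{cost}(g)$.

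### 4.2 Amplifying the Conflict

We now construct a circuit whose output has small width but large cost under every local rule. The basic conflict is the following.

**Lemma 3.** *Let a gate have inputs $g_1,g_2$. If it is a conjunction, its goal has cost at least $\operatorname{cost}(g_1)+\operatorname{cost}(g_2)$. If it is a switch, then*

$$\operatorname{cost}(\mathrm{hi})\ge\operatorname{cost}(g_2),\qquad \operatorname{cost}(\mathrm{lo})\ge\min\{\operatorname{cost}(g_1),\operatorname{cost}(g_2)\},\tag{4}$$

*and in addition*

$$\operatorname{cost}(\mathrm{lo})\ge\operatorname{cost}(g_2)\quad\text{or}\quad\operatorname{cost}(\mathrm{hi})\ge\operatorname{cost}(g_1)+\operatorname{cost}(g_2).\tag{5}$$

*Proof.* The two wires lead to disjoint subtrees, even if $g_1=g_2$. Everything except (5) therefore follows from Lemma 2.

For (5), suppose that $\operatorname{cost}(\mathrm{lo})<\operatorname{cost}(g_2)$. When $\mathrm{lo}$ is first met, the second input cannot be met. So the first input is met, and its branch has size at least $\operatorname{cost}(g_1)$. By (4), $\mathrm{hi}$ can only be met later. At that time the second branch has size at least $\operatorname{cost}(g_2)$, and the first has not shrunk. $\square$

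A *ladder* of length $K$ on goals $(y,z)$ is a chain of $K$ switches. Put $\mathrm{lo}_0=y$ and $\mathrm{hi}_0=z$. The $i$-th switch has inputs $(\mathrm{lo}_{i-1},\mathrm{hi}_{i-1})$ and goals $(\mathrm{lo}_i,\mathrm{hi}_i)$. A ladder preserves widths: $w(\mathrm{lo}_K)=w(y)$ and $w(\mathrm{hi}_K)=w(z)$.

**Lemma 4.** *Suppose that $y$ and $z$ have cost at least $M$. Then $\operatorname{cost}(\mathrm{hi}_K)\ge\operatorname{cost}(z)$, and*

$$\operatorname{cost}(\mathrm{lo}_K)\ge\operatorname{cost}(z)\quad\text{or}\quad\operatorname{cost}(\mathrm{hi}_K)\ge KM.$$

*Proof.* By (4), every $\mathrm{hi}_i$ has cost at least $\operatorname{cost}(z)$, and every $\mathrm{lo}_i$ has cost at least $M$. If the first alternative of (5) holds at some switch $i$, then $\operatorname{cost}(\mathrm{lo}_i)\ge\operatorname{cost}(z)$, and (4) carries this inequality up to $\mathrm{lo}_K$. Otherwise each of the $K$ switches adds at least $M$ to the cost of the high goal. $\square$

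A rule can thus avoid the factor $K$, but only by paying for $z$ whenever the low goal is needed. We will make this choice double the cost along each edge of a graph. The graph needs bounded degree, to keep widths small. It must also retain long paths when the rule makes the other choice at a small fraction of the vertices.

**Depth-robust graphs (Schnitger [11]; see also [13, Section 1]).** *There are constants $\delta\in(0,1/4)$ and $\Delta$, and directed acyclic graphs $G_k$ with $n_k=2^{\Theta(k)}$ vertices and out-degree at most $\Delta$, such that deleting any set of at most $2\delta n_k$ vertices leaves a directed path of length $\Omega(\sqrt{n_k})$.*

The result is usually stated for in-degree, and we have reversed the edges. For each sufficiently large $K$, choose one of these graphs with $n$ vertices, where $K^{\Omega(1)}\le n\le K$. It has the following property.

**(G1)** Every set of at least $(1-2\delta)n$ vertices contains a directed path with at least $\log K$ edges.

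We also give each vertex $u$ a list $\Gamma(u)$ of $\Delta'$ vertices, beginning with $u$, with the following property.

**(G2)** For every set $Z$ of at least $\delta n$ vertices, fewer than $\delta n$ of the lists miss $Z$.

Such lists exist by the usual argument for random bipartite expanders [14]. Draw the remaining entries uniformly and independently. A union bound over $Z$ and over the set of lists missing it bounds the failure probability by $4^n(1-\delta)^{(\Delta'-1)\delta n}$. This is less than 1 for a large enough constant $\Delta'$.

A *stage* takes one goal $y_v$ for each vertex and produces new goals $y'_v$ as follows. Conjunctions of several goals are assembled from binary ones.

1. Visit the vertices in reverse topological order. At $v$, let $z_v$ be the conjunction of $y_v$ and of *two* copies of $\mathrm{lo}^{u}$ for each edge $v\to u$. At a sink, $z_v=y_v$. Let $(\mathrm{lo}^v,\mathrm{hi}^v)$ be the top goals of a ladder of length $K$ on $(y_v,z_v)$.
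2. Let $y'_u$ be the conjunction of the goals $\mathrm{hi}^v$ for $v\in\Gamma(u)$.

**Lemma 5.** *A stage multiplies the largest width by at most the constant $W=\Delta'(2\Delta+1)$. Under any local rule, if at least $(1-\delta)n$ of the goals $y_v$ have cost at least $M$, then at least $(1-\delta)n$ of the goals $y'_u$ have cost at least $KM$.*

*Proof.* Suppose that all $y_v$ have width at most $w$. Then so do all $\mathrm{lo}^v$. Hence $w(\mathrm{hi}^v)=w(z_v)\le(2\Delta+1)w$, and $w(y'_u)\le Ww$.

Let $X=\{v:\operatorname{cost}(y_v)\ge M\}$ and $Z=\{v:\operatorname{cost}(\mathrm{hi}^v)\ge KM\}$. For $v\in X\setminus Z$, Lemmas 3 and 4 give

$$\operatorname{cost}(\mathrm{lo}^v)\ge\operatorname{cost}(z_v)\ge M.$$

Suppose that $|Z|<\delta n$. By (G1), $X\setminus Z$ contains a path $v_0\to\cdots\to v_\ell$ with $\ell\ge\log K$. Along this path,

$$\operatorname{cost}(z_{v_i})\ge2\operatorname{cost}(\mathrm{lo}^{v_{i+1}})\ge2\operatorname{cost}(z_{v_{i+1}}).$$

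Thus $\operatorname{cost}(\mathrm{hi}^{v_0})\ge\operatorname{cost}(z_{v_0})\ge2^\ell M\ge KM$, contradicting $v_0\notin Z$.

Hence $|Z|\ge\delta n$. By (G2), at least $(1-\delta)n$ lists $\Gamma(u)$ meet $Z$. For each of them, Lemma 3 gives $\operatorname{cost}(y'_u)\ge KM$. $\square$

### 4.3 The Separation

Each stage multiplies the width by a constant and the cost by $K$. It remains to choose $K$ and the number of stages.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\in(0,1)$, and let $r,D$ be positive integers with $C\log D\le r\le D/C$. There are two POMDPs, I and II, each with two actions, three observations, $O(D^2)$ states and rewards in $[-1,1]$, for which $U\equiv0$ is valid. Each has a number $\theta>0$ such that, for every valid $L$ that vanishes at the absorbing state:*

1. *There is a $0$-certificate of size less than $2^r$ and depth at most $D$.*
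2. *If $0\le\epsilon<\theta/4$, every local rule needs at least $(D/r)^{cr}$ expansions to obtain an $\epsilon$-certificate or to certify an action.*

*In I, $\theta\ge(\gamma/3)^D$. In II, $U$ is monotone and $\theta\ge\gamma^D2^{-2^{O(D)}}$.*

*Proof.* Put

$$m=\left\lfloor\frac{r}{2\log W}\right\rfloor,\qquad K=\left\lfloor\sqrt{\frac{D}{6r}}\right\rfloor.$$

For $C$ large enough, the graph above exists, $K\ge\max\{2\Delta+\Delta',(D/r)^{1/3}\}$, and $m\ge r/(4\log W)$. Start with every $y_v$ equal to the source goal and apply $m$ stages. Let the output be the conjunction of the final $n$ goals. Every gate feeds into it, because $u\in\Gamma(u)$. By Lemma 5, the output has width at most $nW^m$, and cost at least $K^m$ under every local rule.

A stage has at most $n(2\Delta+K+\Delta')\le2K^2$ gates. Therefore

$$h_0\le3+2(2mK^2+K)\le6mK^2\le D.$$

There are $O(D)$ gates and each wire has at most $D$ states, which gives $O(D^2)$ states. Let $\theta=\lambda^{h_0}$. The stated bounds on $\theta$ follow from $\Lambda=3$ in I and $\Lambda=2^{2^{O(D)}}$ in II.

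Call the two actions at the initial state *quit* and *enter*. By the last paragraph of the proof of Lemma 2, their optimal values are $-3\theta/4$ and $-\theta$.

For claim 1, expand the root and meet the output goal along at most $nW^m$ paths. The upper bound for *enter* becomes $-\theta$, and both bounds for *quit* equal $-3\theta/4$. This is a $0$-certificate. Its size is at most $h_0nW^m\le D^22^{r/2}$, which is less than $2^r$ when $C>4$.

For claim 2, an unexpanded root has gap at least $3\theta/4$. Once the root is expanded, and while fewer than $K^m$ expansions have been made, the output goal is unmet. By Lemma 2, the upper bound for *enter* is then at least $-\theta/2$. Since $L_T(b_0)\le V^*(b_0)=-3\theta/4$, the gap is at least $\theta/4$ and *quit* is not certified. The action *enter* is never certified, as it is suboptimal by $\theta/4$. Finally, $K^m\ge(D/r)^{r/(12\log W)}$. $\square$

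## 5 Tightness and Consequences

We next show that no example can force a larger loss, apart from the constant in the exponent.

**Theorem 2.** *Fix a POMDP with valid bounds, and a depth $D$. Assume that backups are clipped or that the bounds are monotone, and let $B=|A||\Omega|$. There is a local rule with the following property, simultaneously for all $b_0$, all $\epsilon\ge0$ and all integers $1\le r\le D/2$. If there is an $\epsilon$-certificate of size less than $2^r$ and depth at most $D$, then the rule obtains an $\epsilon$-certificate within $(\mathrm eBD/(2r))^{2r}$ expansions.*

*Proof.* A *position* is a pair $u=(b,d)$ with $d\le D$. We consider trees rooted at $u$ that expand no node at overall depth $D$ or more.

*Rank.* Following [12], an unexpanded tree has rank 0. For $r\ge1$, an expanded tree has rank at most $r$ if one child, called exceptional, carries a subtree of rank at most $r$, and all other children carry subtrees of rank at most $r-1$. A tree of size less than $2^r$ has rank at most $r$. This follows by induction on size, since at most one child can carry $2^{r-1}$ or more expansions.

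*Construction.* For $j=2r-1$, choose a tree at $u$ that minimizes the upper bound among trees of rank at most $r$. For $j=2r$, choose one that maximizes the lower bound. Let $c_j(u)$ be the exceptional child of the chosen tree, or any child if that tree is unexpanded.

Define $E_j(u)$ to be unexpanded if $j=0$ or $d=D$. Otherwise, expand $u$, place $E_j$ at the child $c_j(u)$, and place $E_{j-1}$ at every other child. The next three claims are proved by downward induction on $d$, and are trivial at $d=D$.

*(a) $E_{j-1}(u)\subseteq E_j(u)$.* This is clear for $j=1$. For $j\ge2$, every child has index at most $j-1$ in the first tree and at least $j-1$ in the second.

*(b) For the bound associated with $j$, the tree $E_j(u)$ is at least as tight as every tree of rank at most $r=\lceil j/2\rceil$.* It suffices to compare with the chosen tree. If that tree is unexpanded, the claim holds because expansions never loosen a bound. Otherwise, induction applies at the exceptional child. If $r\ge2$, every other child carries $E_{j-1}\supseteq E_{j-2}$, which by induction is as tight, for the same bound, as any tree of rank at most $r-1$. If $r=1$, these children are unexpanded in the chosen tree. The claim follows because backups preserve inequalities.

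*(c) One local rule, started at any $u$, passes through $E_0(u),E_1(u),\dots$* At an expanded node, the rule takes the least $j$ for which $E_j(u)$ is not contained in the current subtree. It selects the first child whose part of $E_j(u)$ is incomplete. If there is no such $j$, or the depth is $D$ or more, it selects the first child.

Suppose that the subtree is $E_{j-1}(u)$. If $j=1$, the next step expands $u$ itself. Each child now holds some $E_i$ and must reach some $E_{i'}$ with $i'\ge i$. By induction and Lemma 1, its subtree grows inside $E_{i'}$ until it equals $E_{i'}$, and the rule then moves on. So the search reaches $E_j(u)$.

*Size.* Along the path to an expanded node of $E_j(b_0,0)$, the index drops fewer than $j$ times. At each step, one child preserves it and at most $B$ children lower it. For $j\le D$, the size is therefore at most

$$\sum_{k<D}\sum_{i<j}\binom ki B^i=\sum_{i=1}^{j}\binom Di B^{i-1}\le\left(\frac{\mathrm eBD}{j}\right)^j.$$

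By (a) and (b), both bounds of $E_{2r}(b_0,0)$ are at least as tight as those of the given certificate. By (c), the rule builds this tree. $\square$

The two theorems determine the price of locality in terms of certificate size alone.

**Corollary 1.** *Consider instances with two actions, three observations and clipped backups that have an $\epsilon$-certificate of size at most $N$. In the worst case over such instances and $\epsilon$, the best local rule for the instance needs $N^{\Theta(\log N)}$ expansions. The same holds when the bounds are required to be monotone.*

*Proof.* For the lower bound, apply Theorem 1 with $r=\lfloor\log N\rfloor$, $D=\lfloor2^{r/C}\rfloor$ and $L=V^*$. For the upper bound, a tree of size at most $N$ has depth at most $N$. So Theorem 2 applies with $D=2N$ and $r=\lfloor\log N\rfloor+1$. $\square$

When the certificate size is polynomial in $1/\epsilon$, locality can multiply the exponent by any constant.

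**Corollary 2.** *Fix $\gamma\in(0,1)$ and $k>1$. There is a $\beta>0$ such that, for arbitrarily small $\epsilon$, some POMDP with $O(\log^2(1/\epsilon))$ states and valid, possibly non-monotone, bounds has an $\epsilon$-certificate of size at most $\epsilon^{-\beta}$, while every local rule needs at least $\epsilon^{-k\beta}$ expansions.*

*Proof.* Choose an integer $J\ge C$ with $c\log J\ge k$. For large $r$, use POMDP I with $D=Jr$ and $\epsilon=(\gamma/3)^{2D}<\theta/4$. With $\beta=1/(2J\log(3/\gamma))$, we have $2^r=\epsilon^{-\beta}$ and $J^{cr}\ge\epsilon^{-k\beta}$. $\square$

The lower bound also holds for the offline bounds used in the experiments of [1].

**Corollary 3.** *With four actions, the conclusions of Theorem 1 for POMDP II hold when $L$ is the Blind bound and $U$ is the FIB bound [15].*

*Proof.* Add to the non-absorbing states of II a uniformly random bit that never changes and is never observed. Add two actions that guess this bit and move to $\bot$. They earn $0$ for a correct guess and $-2$ for a wrong one. All actions still earn $0$ at $\bot$.

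The FIB vectors are the unique solution of

$$\alpha_a(s)=R(s,a)+\gamma\sum_o\max_{a'}\sum_{s'}P(s',o|s,a)\,\alpha_{a'}(s').$$

This solution is $\alpha_a=R(\cdot,a)$: no reward is positive, and guessing the bit of $s$ earns $0$ at all its successors. Hence $U(b)=\max_aR(b,a)$. This is zero at every reachable belief except the toll, where it is exact.

At a reachable non-absorbing belief, a guess has value $-1$. The best original action has backed-up value at least $-2\lambda\ge-1/2$. So guesses affect neither $U_T$ nor $V^*$, and they cannot be certified at the root. The only change to the progress values is that the toll has progress 1 before it is expanded. The source still has progress in $\{0,1\}$, and progress 0 at the fringe, so all the proofs above apply. The Blind bound is valid and vanishes at $\bot$. $\square$

## 6 Conclusion

The finite-termination guarantee of [1] cannot be strengthened to a polynomial bound in the smallest certificate by any deterministic local heuristic. The obstacle is that a node does not know what its ancestors need from it, and exact values do not supply this information. In our examples, telling each node which of two goals to pursue is enough to build the small certificate. A polynomial guarantee of this kind for deterministic tree search therefore requires context from outside the subtree, beyond the depth.

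Our examples have few states, so merging equal beliefs would solve them quickly. This does not rescue heuristics that read only probabilities, rewards, bounds and exact values, as AEMS1, AEMS2 and the ideal heuristic do. They behave identically when the history is appended to the state, and then no non-absorbing belief occurs twice.

Two questions remain open. We have not treated rules that use fresh randomness at each node. We also do not know whether the separation persists for monotone bounds when $\epsilon$ is only exponentially small in the horizon.
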